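# Sharp Stability with Respect to the Prior in the Maximum Entropy on the Mean Method for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the maximum entropy on the mean (MEM) solution of a linear inverse problem can move when the log-moment generating function of the prior is perturbed by $\delta$ on a ball. The known bound is $O(\sqrt\delta)$, for injective forward operators. For an injective operator and a semialgebraic set of images, we show that the true order is either $\delta$ or $\delta\log(1/\delta)/\log\log(1/\delta)$. The first occurs exactly when the noiseless observations lie in the zero set of a hypoelliptic polynomial. For a general operator, a Hölder estimate holds if and only if the operator has a polynomial left inverse on the image set. We also find the exact asymptotic constant for denoising and the optimal convergence rate for priors with $n$ atoms.

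## 1. Introduction

Denoising, deblurring and compressed sensing all ask for a vector $x\in\mathbb R^d$ to be recovered from an observation
$$b=Cx+\eta, \tag{1.1}$$
where $C\in\mathbb R^{m\times d}$ is known and $\eta$ is noise. The MEM method [10, 14] regularizes (1.1) with a prior $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$ of admissible images. Let $L_\mu(y)=\log\int e^{\langle y,x\rangle}d\mu(x)$ be the log-moment generating function (LMGF), and let $\kappa_\mu=L_\mu^*$ be its Fenchel conjugate. With quadratic fidelity and a parameter $\alpha>0$, the MEM solution is
$$\overline x_\mu=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{\frac\alpha2\|Cx-b\|^2+\kappa_\mu(x)\Big\}.$$

In practice $\mu$ is replaced by an approximation $\nu$. King-Roskamp, Choksi and Hoheisel [8] proposed to measure its quality by
$$D_\rho(\mu,\nu)=\max_{\|z\|\le\rho}|L_\mu(C^Tz)-L_\nu(C^Tz)|.$$
The best estimate of the error in terms of this quantity is the modulus
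$$\omega(\delta)=\sup\{\|\overline x_\nu-\overline x_\mu\|:\ \mu,\nu\in\mathcal P(\mathcal X),\ D_\rho(\mu,\nu)\le\delta\}.$$
Theorem 4.7 of [8] gives $\omega(\delta)=O(\sqrt\delta)$ when $\operatorname{rank}C=d$ and $\rho$ is large enough. The square root is the usual exponent for minimizers under epigraphical perturbation [1]. It led in [8] to the rate $n^{-1/4}$ for empirical priors. Together with Rioux, the same authors later obtained $n^{-1/2}$ by comparing gradients of LMGFs [9], an approach that bypasses $D_\rho$.

We ask three questions. What is the true order of $\omega$? What can replace the rank condition? And how fast can the solutions converge if the empirical prior is replaced by the best prior with $n$ atoms?

The answers involve
$$\Lambda=\Lambda(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)}$$
and two algebraic notions. A *polynomial left inverse* is a polynomial map $\Phi:\mathbb R^m\to\mathbb R^d$ with $\Phi(Cx)=x$ for all $x\in\mathcal X$. A set is *hypoelliptic* if some complex polynomial $p$ vanishes on it and all distribution solutions of $p(\partial)u=0$ are smooth. Our main result, Theorem 4.3, states that for semialgebraic $\mathcal X$ there are exactly three possibilities.

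| Polynomial left inverse | $C\mathcal X$ hypoelliptic | Modulus |
|---|---|---|
| exists | yes | $\omega(\delta)\asymp\delta$ |
| exists, of degree $q$ | no | $c\,\delta\Lambda\le\omega(\delta)\le K\delta\Lambda^q$ |
| does not exist | either | $\omega(\delta)\ge\delta^{K/\log\log(1/\delta)}$ |

For injective $C$ one has $q=1$, so the order of $\omega$ is determined completely. Denoising, for instance, is Lipschitz stable for images of a fixed Euclidean norm, but not for images in the cube $[0,1]^d$.

Section 2 collects the tools. Section 3 proves upper bounds and constructs pairs of priors whose solutions differ by a prescribed vector. Section 4 proves the classification and gives the exact asymptotics of $\omega$ for denoising (Theorem 4.4). In Section 5 we show that the best priors with $n$ atoms have worst-case error $\exp(-\Theta(n^{1/k}\log n))$, where $k=\dim C\mathcal X$. Section 6 gives examples. For sparse vectors the modulus is exactly of order $1/\Lambda$, and outside the semialgebraic class every Hölder exponent occurs.

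Several ingredients come from earlier work. The reduction in Lemma 2.1 is that of [9]. Truncating an entire function at a degree set by the noise level is standard in stable extrapolation [2]. Obtaining hard pairs of measures by duality with polynomial approximation is standard in statistics [12]. Testing regularity on complex exponentials is Hörmander's argument [6, 7]. Our task is to realize these exponentials, at a controlled cost, by probability measures on the real set $\mathcal X$. The closest precedent for Section 5 is the work of Ma, Wu and Yang [13] on one-dimensional Gaussian mixtures, which also rests on moment matching and the rank of moment matrices.

*Notation:* $\mathcal P(\mathcal X)$ is the set of Borel probability measures on $\mathcal X$, $\boldsymbol\delta_x$ is a point mass, and $\|\sigma\|$ is the total variation of $\sigma$. The closed real ball of radius $a$ about $0$ is $B_a$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors. We write $\|f\|_S=\sup_S|f|$, and $|P|_1$ for the sum of the moduli of the coefficients of a polynomial $P$. Degree bounds $N$ are integers $\ge1$. The positive constants $c,K$ may change from line to line. They may depend on $\mathcal X,C,b,\alpha,\rho$ and other fixed data, but not on $\delta$, $N$, $n$ or the measures being varied. Estimates of $\omega(\delta)$ are asserted for all sufficiently small $\delta$.

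## 2. Tools from polynomial approximation and the MEM method

### 2.1. The dual problem

Throughout, $\mathcal X$ is compact with at least two points, and $C\ne0$. For a complex measure $\sigma$ on $\mathcal X$ and for $\mu\in\mathcal P(\mathcal X)$, put
$$F_\sigma(z)=\int e^{\langle z,Cx\rangle}d\sigma(x),\qquad \ell_\mu(z)=\log F_\mu(z)=L_\mu(C^Tz).$$
The dual objective $\phi_\mu(z)=\frac1{2\alpha}\|z\|^2-\langle b,z\rangle+\ell_\mu(z)$ is $1/\alpha$-strongly convex. By [8, Section 2.2], its minimizer $\overline z_\mu$ satisfies
$$\overline x_\mu=\nabla L_\mu(C^T\overline z_\mu),\qquad \overline z_\mu=\alpha(b-C\overline x_\mu). \tag{2.1}$$
Since $\overline x_\mu\in\operatorname{conv}\mathcal X$, we have
$$\|\overline z_\mu\|\le r:=\alpha\max_{x\in\mathcal X}\|b-Cx\|.$$
We fix any $\rho>r$. This includes every radius allowed in [8].

Replacing $(\mathcal X,b)$ by $(\mathcal X-x_0,b-Cx_0)$ translates all solutions and preserves $r$, $D_\rho$ and $\omega$. We may therefore put the origin at any point of $\mathcal X$.

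**Lemma 2.1** (cf. [9, Section 3]). *Let $\mu,\nu\in\mathcal P(\mathcal X)$, $\sigma=\nu-\mu$ and $z=\overline z_\mu$. Then*
$$\|C(\overline x_\nu-\overline x_\mu)\|\le\|\nabla\ell_\nu(z)-\nabla\ell_\mu(z)\|, \tag{2.2}$$
$$\|\overline x_\nu-\overline x_\mu\|\le K|F_\sigma(z)|+K\Big\|\int xe^{\langle z,Cx\rangle}d\sigma\Big\|. \tag{2.3}$$
*The constant is uniform for $b$ in a bounded set.*

*Proof.* Strong convexity gives $\|\overline z_\nu-z\|\le\alpha\|\nabla\phi_\nu(z)\|=\alpha\|Cv\|$, where
$$v=\nabla L_\nu(C^Tz)-\nabla L_\mu(C^Tz)=\frac1{F_\nu(z)}\int(x-\overline x_\mu)e^{\langle z,Cx\rangle}d\sigma .$$
With (2.1), this proves (2.2). The Hessian of $L_\nu$ is the covariance of a probability measure on $\mathcal X$, so $\nabla L_\nu$ is $K$-Lipschitz. Hence $\|\overline x_\nu-\overline x_\mu\|\le K\|\overline z_\nu-z\|+\|v\|\le K\|v\|$. Since $F_\nu(z)\ge c$, we obtain (2.3). ∎

### 2.2. Polynomial estimates

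We use two classical inequalities for real polynomials of degree at most $N$. For any fixed real ball $B$ of positive radius,
$$|P|_1\le K^N\|P\|_B. \tag{2.4}$$
Bernstein's inequality, applied on the chords through $z$, gives
$$\|\nabla P(z)\|\le\frac{N\|P\|_{B_a}}{\sqrt{a^2-\|z\|^2}}\qquad(\|z\|<a). \tag{2.5}$$

Let $R_Nf$ denote $f$ minus its Taylor polynomial of degree $N$ at $0$. On any fixed bounded subset of $\mathbb C^m$, the exponential series yields
$$|R_NF_\sigma|+\|\nabla R_NF_\sigma\|\le K^N\|\sigma\|/N!. \tag{2.6}$$
For the function $e^{\langle\cdot,\zeta\rangle}$, with $\zeta\in\mathbb C^m$ and $1\le\|\zeta\|\le N$, the corresponding bound is $(K\|\zeta\|)^N/N!$.

Finally, $\Lambda\log\Lambda=\log(1/\delta)-\Lambda\log\log\log(1/\delta)$. Thus, for fixed $A,a>0$ and $\delta\downarrow0$,
$$\delta(A\Lambda)^\Lambda\to0,\qquad\text{and}\qquad A^NN!=\delta^{-a+o(1)}\quad\text{if }N\sim a\Lambda. \tag{2.7}$$

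### 2.3. Semialgebraic and hypoelliptic sets

For a nonempty compact $S\subset\mathbb R^l$, let $I(S)$ be the ideal of complex polynomials vanishing on $S$, and let $V(S)\subset\mathbb C^l$ be its zero set.

**Lemma 2.2.** *The set $S$ is hypoelliptic if and only if $\{\zeta\in V(S):\|\operatorname{Re}\zeta\|\le a\}$ is bounded for every $a>0$.*

*Proof.* The stated condition is equivalent to $\operatorname{dist}(i\xi,V(S))\to\infty$ as $\xi\to\infty$ in $\mathbb R^l$. Hörmander's theorem [7, Section 11.1] says that $p(\partial)$ is hypoelliptic exactly when $\operatorname{dist}(i\xi,\{p=0\})\to\infty$. Since $V(S)\subset\{p=0\}$ for $p\in I(S)$, the condition is necessary.

Lech's theorem [11] says that every ideal of complex polynomials, with zero set $V$, contains a polynomial $p$ such that $\operatorname{dist}(\xi,\{p=0\})\ge c\operatorname{dist}(\xi,V)$ for all real $\xi$. Applied after multiplying the variables by $i$, it shows that the condition is sufficient. ∎

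In particular, hypoellipticity is invariant under real translations.

Given a monomial order, let $\mathrm{NF}(P)$ be the remainder of $P$ on division by the reduced Gröbner basis of $I(S)$ [4, Chapter 2]. The map $\mathrm{NF}$ is linear, has kernel $I(S)$, preserves real polynomials, and satisfies $\mathrm{NF}(P)=P$ on $V(S)$.

**Lemma 2.3.** *Let $S$ be compact and semialgebraic, and fix a monomial order. Every complex polynomial $P$ of degree at most $N$ satisfies*
$$|\mathrm{NF}(P)|_1\le K^N\|P\|_S. \tag{2.8}$$
*Moreover, $|P(\zeta)|\le(K\|\zeta\|)^N\|P\|_S$ for all $\zeta\in V(S)$ with $\|\zeta\|\ge1$.*

*Proof.* Write $V=V(S)$. We first claim that, for each compact $E\subset V$,
$$\|P\|_E\le K_E^N\|P\|_S. \tag{2.9}$$
Sadullaev's theorem [15] asserts this inequality when $V$ is an irreducible algebraic variety and $S$ is a compact subset that is not pluripolar in $V$.

Let $V_j$ be an irreducible component of $V$. The semialgebraic set $S\cap V_j$ is Zariski dense in $V_j$, so its real dimension is $k=\dim_{\mathbb C}V_j$ [3, Section 2.8]. If $k=0$, then $V_j\subset S$. Otherwise $S\cap V_j$ contains a real-analytic $k$-dimensional submanifold of $\mathbb R^l$ avoiding the singular locus of $V_j$. In local holomorphic coordinates on $V_j$, this submanifold is an open piece of $\mathbb R^k\subset\mathbb C^k$, which is not pluripolar. Applying Sadullaev's theorem to each component proves (2.9).

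Next, let $g_1,\dots,g_s$ be the reduced Gröbner basis. There is a nonnegative weight vector $w$ for which the leading monomial of each $g_j$ has strictly larger weight than its other monomials [17, Proposition 1.11 and its proof]. For $t\ge1$ define
$$\Big|\sum a_\beta x^\beta\Big|_*=\sum|a_\beta|\,t^{\langle w,\beta\rangle}.$$
Choose $t$ so large that the leading monomial of each $g_j$ has norm at least that of the sum of its other terms. Then no division step increases the norm, so $|\mathrm{NF}(P)|_*\le|P|_*$.

Hence $\mathrm{NF}$ extends to a contraction of the Banach algebra of power series with finite norm, and it annihilates all multiples of the $g_j$ in that algebra. The algebra contains every entire function $G$, with $|G|_*\le2^l\|G\|_\Delta$, where $\Delta$ is the closed polydisc of radii $2t^{w_j}$.

We now use Cartan's Theorem B [5, Chapter VIII], together with the fact that the $g_j$ generate the analytic ideal sheaf of $V$ [16, Proposition 4]. These show that restriction $\mathcal O(\mathbb C^l)\to\mathcal O(V)$ is onto and has kernel $\sum g_j\mathcal O(\mathbb C^l)$. Both spaces are Fréchet under locally uniform convergence [5, Chapter V], so restriction is an open map.

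Thus there are a compact $E\subset V$ and $c>0$ such that each $P$ with $\|P\|_E\le c$ agrees on $V$ with an entire $G$ satisfying $\|G\|_\Delta\le1$. For such $P$,
$$|\mathrm{NF}(P)|_1\le|\mathrm{NF}(P)|_*=|\mathrm{NF}(G)|_*\le2^l.$$
Homogeneity and (2.9) give (2.8).

For the last assertion take a graded order. Then $\deg\mathrm{NF}(P)\le N$, so $|P(\zeta)|\le|\mathrm{NF}(P)|_1\|\zeta\|^N$. ∎

## 3. Upper bounds and the construction of priors

### 3.1. Upper bounds

Since all the functions $F_\mu$ are uniformly bounded on $B_\rho$,
$$D_\rho(\mu,\nu)\le\delta\quad\Longrightarrow\quad\|F_{\nu-\mu}\|_{B_\rho}\le K\delta. \tag{3.1}$$
We need to pass from this bound to bounds on derivatives.

**Lemma 3.1.** *Fix $0\le a'<a$. Let $\sigma$ be real, with $\|\sigma\|\le2$ and $\|F_\sigma\|_{B_a}\le\varepsilon$. For every $N$, every multi-index $\beta$ and every $z\in B_{a'}$,*
$$|\partial^\beta F_\sigma(z)|\le K_\beta N^{|\beta|}\big(\varepsilon+K^N/N!\big), \tag{3.2}$$
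$$|\partial^\beta F_\sigma(z)|\le\beta!\,K^N\big(\varepsilon+1/N!\big), \tag{3.3}$$
*where $K$ does not depend on $\beta$.*

*Proof.* Write $F_\sigma=P+R_NF_\sigma$. By (2.6), $\|P\|_{B_a}\le\varepsilon+K^N/N!$. For (3.2), apply (2.5) to $P$ and its derivatives on $|\beta|$ nested balls, and apply Cauchy's estimate to the remainder. For (3.3), note that (2.4) and (2.6) bound $F_\sigma$ by $K^N(\varepsilon+1/N!)$ on the unit polydisc about $z$, and apply Cauchy's estimate there. ∎

**Proposition 3.2.** *Suppose there is a polynomial left inverse $\Phi$ of degree $q$. Then $\omega(\delta)\le K\delta\Lambda^q$. If in addition $C\mathcal X$ is hypoelliptic, then $\omega(\delta)\le K\delta$.*

*Proof.* Let $D_\rho(\mu,\nu)\le\delta$ and $\sigma=\nu-\mu$. The integral in (2.3) equals $\Phi(\partial)F_\sigma(z)$, with $z\in B_r$. The first claim follows from (3.1), (3.2) and (2.7), with $N=\lceil2\Lambda\rceil$.

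For the second claim, let $p$ be a hypoelliptic polynomial vanishing on $C\mathcal X$. Then $p(\partial)F_\sigma=0$. The bounded continuous solutions of this equation on $\operatorname{int}B_\rho$ form a Banach space contained in $C^\infty(\operatorname{int}B_\rho)$. The inclusion is continuous by the closed graph theorem. Therefore $\|\partial^\beta F_\sigma\|_{B_r}\le K_\beta\|F_\sigma\|_{B_\rho}\le K_\beta\delta$. ∎

### 3.2. Priors with a prescribed difference of solutions

All our lower bounds on $\omega$ come from the next lemma. The idea is to choose the optimal tilted measures first and to recover the priors from them.

**Lemma 3.3.** *Suppose $0\in\mathcal X$, and put $z_0=\alpha b$. Let $\sigma$ be a real measure on $\mathcal X$ with $t=\|\sigma\|\le1$, and let $G=\max_{B_{2\rho}}\|\nabla F_\sigma\|$. There are $\mu,\nu\in\mathcal P(\mathcal X)$ such that $\overline x_\nu-\overline x_\mu=\int x\,d\sigma$ and*
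$$D_\rho(\mu,\nu)\le\max_{z\in B_\rho}|F_\sigma(z-z_0)-F_\sigma(-z_0)|+KtG.$$

*Proof.* Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition. Define
$$Q_\pm=\sigma_\pm+(1-\|\sigma_\pm\|)\boldsymbol\delta_0,\qquad x_\pm=\int x\,dQ_\pm,\qquad z_\pm=\alpha(b-Cx_\pm)\in B_r.$$
Let $\mu_\pm$ be the probability measure proportional to $e^{-\langle z_\pm,Cx\rangle}Q_\pm$. Then $\nabla L_{\mu_\pm}(C^Tz_\pm)=x_\pm$, so $\nabla\phi_{\mu_\pm}(z_\pm)=0$ and $\overline x_{\mu_\pm}=x_\pm$. Taking $\nu=\mu_+$ and $\mu=\mu_-$ gives the first assertion.

Write $\ell_\pm=\log F_{Q_\pm}$, so that
$$\ell_{\mu_\pm}(z)=\ell_\pm(z-z_\pm)-\ell_\pm(-z_\pm).$$
Put $H=F_{Q_+}-F_{Q_-}=F_\sigma-F_\sigma(0)$. On $B_{2\rho}$ we have
$$F_{Q_\pm}\ge c,\qquad |F_{Q_\pm}-1|\le Kt,\qquad\|\nabla\ell_\pm\|\le Kt,\qquad|H|\le2\rho G.$$
The mean value theorem for the logarithm gives $|\ell_+-\ell_--H|\le KtG$ there. Also,
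$$\|z_+-z_-\|=\alpha\|\nabla F_\sigma(0)\|\le\alpha G,\qquad\|z_+-z_0\|\le Kt.$$
Consequently, uniformly for $z\in B_\rho$,
$$\ell_+(z-z_+)-\ell_-(z-z_-)=(\ell_+-\ell_-)(z-z_+)+O(tG)=H(z-z_0)+O(tG).$$
Subtracting the same identity at $z=0$ completes the proof. ∎

**Corollary 3.4.** *Fix $\gamma>0$ and let $N=\lceil(1+\gamma)\Lambda\rceil$. Suppose $\sigma$ is real, $\|\sigma\|\le1$, and $\int P(Cx)\,d\sigma=0$ whenever $\deg P\le N$. Then $\omega(\delta)\ge\|\int x\,d\sigma\|$ for all $\delta$ below a threshold independent of $\sigma$.*

*Proof.* The measure has total mass zero, so we may translate and assume $0\in\mathcal X$. Since $F_\sigma=R_NF_\sigma$, (2.6) and (2.7) give $G\le K^N/N!=o(\delta)$. The priors of Lemma 3.3 satisfy $D_\rho(\mu,\nu)\le KG\le\delta$. ∎

We will produce $\sigma$ from the Hahn–Banach and Riesz theorems: a functional of norm $M$ on a subspace of the continuous functions on $\mathcal X$ is represented by a measure of total variation at most $M$.

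## 4. Sharp stability rates for quadratic fidelity

### 4.1. Classification for semialgebraic sets

In this subsection $\mathcal X$ is semialgebraic, and hence so is $C\mathcal X$. We assume $0\in\mathcal X$.

**Lemma 4.1.** *If $C\mathcal X$ is not hypoelliptic, then $\omega(\delta)\ge c\,\delta\Lambda$.*

*Proof.* By Lemma 2.2, the set $W=\{\zeta\in V(C\mathcal X):\|\operatorname{Re}\zeta\|\le a\}$ is unbounded for some $a$. The norms of its points form an unbounded semialgebraic subset of $\mathbb R$, which contains a half-line.

Let $N=\lfloor\Lambda\rfloor$ and $s=c_1N$, with $c_1\in(0,1)$ to be chosen. For small $\delta$ there is $\zeta\in W$ with $\|\zeta\|=s\ge1$. By Lemma 2.3, the functional $P\circ C\mapsto P(\zeta)$, for $\deg P\le N$, is well defined and has norm at most $(Ks)^N$. Let $\tau$ be a complex measure representing it, with $\|\tau\|\le(Ks)^N$.

The functions $F_\tau$ and $e^{\langle\cdot,\zeta\rangle}$ have the same Taylor polynomial of degree $N$. By (2.6) and the sentence following it, their values and gradients differ on $B_{2\rho}$ by at most
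$$(Ks)^N/N!\le(Kec_1)^N.$$
Here $K$ does not depend on $c_1$, so we can fix $c_1$ to make this at most $1$. Since $\|\operatorname{Re}\zeta\|\le a$, it follows that
$$|F_\tau|\le K,\qquad\|\nabla F_\tau\|\le Ks\qquad\text{on }B_{2\rho}.$$

One of $\operatorname{Re}\tau$ and $\operatorname{Im}\tau$, call it $\tau'$, satisfies $\|\int x\,d\tau'\|\ge\frac12\|\int x\,d\tau\|$. It obeys the same bounds as $\tau$ on the real ball $B_{2\rho}$. Put $\sigma=c_2\delta\tau'$ with $0<c_2\le1$. By (2.7), $s\|\sigma\|\to0$. Lemma 3.3 therefore gives priors with
$$D_\rho(\mu,\nu)\le Kc_2\delta(1+s\|\sigma\|)\le\delta,$$
provided $c_2$ is small. Hence
$$\omega(\delta)\ge c\,\delta\,\Big\|\int x\,d\tau\Big\|. \tag{4.1}$$
Finally, $C\int x\,d\tau=\zeta$, so the last norm is at least $s/\|C\|\ge c\Lambda$. ∎

**Lemma 4.2.** *If there is no polynomial left inverse, then $\omega(\delta)\ge e^{-K\Lambda}$.*

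*Proof.* Choose linear coordinates $(y,u)$ on $\mathbb R^d$ such that the $y_i$ form a basis of the linear forms $x\mapsto\langle z,Cx\rangle$. The polynomials $P\circ C$ are then exactly the polynomials in $y$.

Take normal forms modulo $I(\mathcal X)$ for a lexicographic order in which every $u_j$ exceeds every $y_i$. A basis element whose leading monomial involves only $y$ is itself a polynomial in $y$. Hence $\mathrm{NF}$ maps $\mathbb R[y]$ into itself.

If every $\mathrm{NF}(u_j)$ belonged to $\mathbb R[y]$, we would have a polynomial left inverse. So some $\mathrm{NF}(u_j)$ contains a monomial involving $u$. Let $\lambda(P)$ be the coefficient of that monomial in $\mathrm{NF}(P)$. Then $\lambda$ vanishes on $\mathbb R[y]$, and $\lambda(u_j)\ne0$.

Take $N=\lceil2\Lambda\rceil$. Lemma 2.3 gives $|\lambda(P)|\le K^N\|P\|_{\mathcal X}$ for $\deg P\le N$. Represent $K^{-N}\lambda$ on these polynomials by a real measure $\sigma$ with $\|\sigma\|\le1$. It satisfies the hypothesis of Corollary 3.4, and $\|\int x\,d\sigma\|\ge c|\int u_j\,d\sigma|\ge cK^{-N}$. ∎

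We can now state the main result.

**Theorem 4.3.** *Let $\mathcal X$ be a compact semialgebraic set with at least two points. Fix $C\neq0$, $b$, $\alpha>0$ and $\rho>r$.*

1. *If there is a polynomial left inverse and $C\mathcal X$ is hypoelliptic, then $\omega(\delta)\asymp\delta$.*
2. *If there is a polynomial left inverse of degree $q$ and $C\mathcal X$ is not hypoelliptic, then $c\,\delta\Lambda\le\omega(\delta)\le K\delta\Lambda^q$.*
3. *If there is no polynomial left inverse, then $\omega(\delta)\ge\delta^{K/\log\log(1/\delta)}$.*

*In particular, if $\operatorname{rank}C=d$, then $\omega(\delta)\asymp\delta$ when $C\mathcal X$ is hypoelliptic, and $\omega(\delta)\asymp\delta\Lambda$ otherwise.*

*Proof.* The upper bounds are Proposition 3.2. The lower bounds in parts 2 and 3 are Lemmas 4.1 and 4.2. For the lower bound in part 1, apply Lemma 3.3 to $\sigma=c\,\delta\,\boldsymbol\delta_{x_1}$, where $x_1\in\mathcal X\setminus\{0\}$ and $c$ is small. If $\operatorname{rank}C=d$, then $(C^TC)^{-1}C^T$ is a left inverse of degree one. ∎

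For semialgebraic sets, then, the estimate $\omega(\delta)=O(\sqrt\delta)$ holds if and only if there is a polynomial left inverse. Whenever it holds, it improves to a Lipschitz estimate up to logarithms.

### 4.2. The exact constant for denoising

The next result does not require $\mathcal X$ to be semialgebraic.

**Theorem 4.4.** *Let $C=I$, and let the compact set $\mathcal X$ have nonempty interior. For every $b$, $\alpha>0$ and $\rho>r$,*
$$\omega(\delta)=\frac{1+o(1)}{\sqrt{\rho^2-r^2}}\cdot\frac{\delta\log(1/\delta)}{\log\log(1/\delta)}\qquad(\delta\downarrow0).$$

*Proof.* Fix $\gamma\in(0,1)$.

*Upper bound.* On $B_\rho$, the functions $1/F_\mu$ are uniformly bounded above and away from zero, and they are uniformly Lipschitz. The Arzelà–Ascoli and Weierstrass theorems therefore provide a finite set of polynomials such that, for every $\mu$, one of them satisfies $|wF_\mu-1|\le\gamma$ on $B_\rho$.

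Let $D_\rho(\mu,\nu)\le\delta$ and $f=F_\nu-F_\mu$. On $B_\rho$ we have $|f|\le(e^\delta-1)F_\mu$, so $|wf|\le(1+\gamma+o(1))\delta$. Let $P$ be the Taylor polynomial of $f$ of degree $N=\lceil(1+\gamma)\Lambda\rceil$. By (2.6) and (2.7), $f-P$ and its gradient are $o(\delta)$ on $B_\rho$, uniformly in the priors. Applying (2.5) to $wP$, which has degree at most $N+O(1)$, we find
$$\|\nabla(wf)\|\le\big((1+\gamma)^2+o(1)\big)\frac{\delta\Lambda}{\sqrt{\rho^2-r^2}}\qquad\text{on }B_r.$$
On the same ball,
$$\nabla\ell_\nu-\nabla\ell_\mu=\frac{\nabla f-f\nabla\ell_\mu}{F_\nu}=\frac{\nabla(wf)}{wF_\nu}+O(\delta),\qquad wF_\nu\ge(1-\gamma)e^{-\delta}.$$
Now use (2.2), and let $\delta\downarrow0$ and then $\gamma\downarrow0$.

*Lower bound.* Put the origin at a point of $\mathcal X$ farthest from $b$. Then $z_0=\alpha b=rv$ for a unit vector $v$, with $r>0$. Let $k$ be the largest odd integer at most $\Lambda$, and let $T_k$ be the Chebyshev polynomial. Consecutive zeros of $T_k$ are at most $\pi/k$ apart. We can therefore choose $\rho_k\ge\rho$, with $\rho_k\to\rho$, such that $T_k(r/\rho_k)=0$.

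The polynomial $p(u)=T_k(\langle u+z_0,v\rangle/\rho_k)$ satisfies $|p|_1\le K^k$ and
$$p(-z_0)=0,\qquad\max_{z\in B_\rho}|p(z-z_0)|\le1,\qquad\|\nabla p(0)\|=\frac{k}{\sqrt{\rho_k^2-r^2}}.$$
Since $\mathcal X$ contains a ball, (2.4) gives
$$|(p(\partial)P)(0)|\le k!\,|p|_1|P|_1\le K^kk!\,\|P\|_{\mathcal X}\qquad(\deg P\le2k).$$
Represent the functional $P\mapsto(p(\partial)P)(0)$ by a real measure $\tau$ with $\|\tau\|\le K^kk!$. The Taylor polynomial of $F_\tau$ of degree $2k$ is exactly $p$. In particular, $\int x\,d\tau=\nabla p(0)$. By (2.6), $F_\tau-p$ and its gradient are at most $K^kk!/(2k)!=o(1)$ on $B_{2\rho}$.

Apply Lemma 3.3 to $\sigma=(1-\gamma)\delta\tau$. Here $t\le\delta K^kk!$ and $G\le\delta K^k$, so (2.7) gives $t\to0$ and $tG=o(\delta)$. The resulting priors satisfy
$$D_\rho(\mu,\nu)\le(1-\gamma+o(1))\delta,\qquad\|\overline x_\nu-\overline x_\mu\|=\frac{(1-\gamma)\delta k}{\sqrt{\rho_k^2-r^2}}.$$
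Since $k\sim\Lambda$ and $\gamma$ is arbitrary, the result follows. ∎

## 5. The best possible dependence on $n$

An empirical prior has $n$ atoms and gives an error $O(n^{-1/2})$ in expectation [9]. We now allow the atoms and weights to be chosen with knowledge of $\mu$, as when a large training set is compressed. One prior must serve many observations, so we fix a closed ball $\mathcal B\subset\mathbb R^m$ of positive radius and define
$$e_n(\mu)=\inf_{\substack{\nu\in\mathcal P(\mathcal X)\\|\operatorname{supp}\nu|\le n}}\ \sup_{b\in\mathcal B}\|\overline x_\nu(b)-\overline x_\mu(b)\|.$$

Call $\mu$ *thick* if there are $c,A>0$ such that $\mu(x+B_h)\ge ch^A$ for all $x\in\mathcal X$ and $0<h\le1$. The uniform measures on a cube and on a sphere are thick. Every compact $\mathcal X$ carries a thick measure: take $\sum_{j\ge1}2^{-j}\mu_j$, with $\mu_j$ uniform on a maximal $2^{-j}$-separated subset.

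**Theorem 5.1.** *Let $\mathcal X$ be compact and semialgebraic, with $k=\dim C\mathcal X\ge1$. For all large $n$ and all $\mu\in\mathcal P(\mathcal X)$,*
$$e_n(\mu)\le\exp(-c\,n^{1/k}\log n).$$
*For each thick $\mu$ there is a constant $K$ such that, for all large $n$,*
$$e_n(\mu)\ge\exp(-K\,n^{1/k}\log n).$$

*Proof.* Let $h(N)$ be the dimension of the space of real polynomials of degree at most $N$ restricted to $C\mathcal X$. This is an affine Hilbert function, so $h(N)\asymp N^k$ [4, Chapter 9].

*Upper bound.* Choose $N\asymp n^{1/k}$ with $(d+1)h(N)\le n$. By Carathéodory's theorem, some probability measure $\nu$ on at most $n$ points of $\operatorname{supp}\mu$ has the same integrals as $\mu$ against all $P(Cx)$ and $x_jP(Cx)$ with $\deg P\le N$. Expanding the exponentials in (2.3) bounds the error by $K^N/N!$, uniformly on $\mathcal B$.

*Lower bound.* Fix a thick $\mu$, on which constants may now depend. Let $\nu$ have at most $n$ atoms, and let $\varepsilon$ be its maximal error on $\mathcal B$. Let $z_1$ be the dual solution for $\mu$ at the centre of $\mathcal B$. By continuity of $z\mapsto z/\alpha+\nabla\ell_\mu(z)$, there is $a>0$ such that each $z\in z_1+B_a$ equals $\overline z_\mu(b)$ for some $b\in\mathcal B$. For this $b$, (2.1) gives $\|\overline z_\nu(b)-z\|\le K\varepsilon$. Since $\nabla\ell_\nu$ is $K$-Lipschitz,
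$$\|\nabla\ell_\nu(z)-\nabla\ell_\mu(z)\|\le K\|z-\overline z_\nu(b)\|+\|C(\overline x_\nu(b)-\overline x_\mu(b))\|\le K\varepsilon .$$

Let $\tilde\mu,\tilde\nu$ be the probability measures proportional to $e^{\langle z_1,Cx\rangle}\mu$ and $e^{\langle z_1,Cx\rangle}\nu$, and put $\sigma=\tilde\mu-\tilde\nu$. We have $\log F_{\tilde\mu}(u)=\ell_\mu(z_1+u)-\ell_\mu(z_1)$, and likewise for $\nu$. Integrating the gradient estimate therefore gives $\|F_\sigma\|_{B_a}\le K\varepsilon$.

Let $N\asymp n^{1/k}$ be the least integer with $h(N)>n$. There is a real polynomial $P$ of degree at most $N$ that vanishes on $C(\operatorname{supp}\nu)$ and has $\|P\|_{C\mathcal X}=1$. Replacing $P$ by its normal form for a graded order, we have $|P|_1\le K^N$ by Lemma 2.3. Thus $P\circ C$ is $K^N$-Lipschitz on $\mathcal X$, and $|P(Cx)|\ge\frac12$ within distance $\frac12K^{-N}$ of a maximizer. Thickness now gives
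$$K^{-N}\le\int P(Cx)^2d\tilde\mu=\int P(Cx)^2d\sigma=(P(\partial)^2F_\sigma)(0).$$
By (3.3), with $3N$ in place of $N$, the right side is at most $K^N(2N)!\,(\varepsilon+1/(3N)!)$. Hence, for large $N$,
$$\varepsilon\ge\frac{K^{-N}}{(2N)!}-\frac1{(3N)!}\ge\exp(-KN\log N).\qquad∎$$

## 6. Examples

We begin with denoising, $C=I$. Every compact subset of a sphere gives Lipschitz stability, since the corresponding operator is elliptic. The same holds on the parabola $x_2=x_1^2$, where the operator is that of the heat equation. In contrast, $\omega(\delta)\asymp\delta\Lambda$ on every segment, on every arc of the hyperbola $x_1x_2=1$, and on every arc of the cubic $x_2=x_1^3$. To see this, apply Lemma 2.2 to the points $x_0+isv$, $(is,-i/s)$ and $(is,-is^3)$ as $s\to\infty$.

The remaining examples have a rank-deficient $C$. Theorem 4.3 does not determine the power of $\Lambda$ for every such pair $(\mathcal X,C)$, but its upper bound cannot be lowered in general.

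**Example 6.1** (Polynomial curves). *If $\mathcal X=\{(t,t^q):|t|\le1\}$, with $q\ge1$ an integer, and $C=(1\ \ 0)$, then $\omega(\delta)\asymp\delta\Lambda^q$.*

*Proof.* The upper bound is Proposition 3.2. In the proof of Lemma 4.1 we have $\int x\,d\tau=(\zeta,\zeta^q)$ with $|\zeta|\asymp\Lambda$. The lower bound is then (4.1). ∎

Stable invertibility of $C$ on $\mathcal X$ is not a substitute for the rank condition.

**Example 6.2** (Compressed sensing). *Let $\mathcal X$ consist of the vectors in $B_1$ with at most $s\ge1$ nonzero entries, where $2s<d$. Suppose any $2s$ columns of $C$ are linearly independent and $\ker C\ne\{0\}$. Then*
$$\omega(\delta)\asymp\frac{\log\log(1/\delta)}{\log(1/\delta)}.$$

*Proof.* Let $N=\lceil2\Lambda\rceil$, and let $v\in\ker C$ be a unit vector. The functional $\lambda(P)=\langle v,\nabla P(0)\rangle$ annihilates all polynomials in $Cx$ and satisfies $\lambda(x_j)=v_j$. Bernstein's inequality on the coordinate axes gives $|\lambda(P)|\le\sqrt d\,N\|P\|_{\mathcal X}$ for $\deg P\le N$. Corollary 3.4 yields $\omega(\delta)\ge1/(\sqrt d\,N)$.

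Conversely, the inverse of $C|_{\mathcal X}$ is Lipschitz and extends to a Lipschitz map on a cube containing $C\mathcal X$. Jackson's theorem gives polynomial maps $\Phi_k$ of degree at most $k$ within $K/k$ of this extension. By (2.4), their components have $|\cdot|_1\le K^k$. Writing $x=\Phi_k(Cx)+O(1/k)$ in (2.3), and using (3.1) and (3.3), we get
$$\omega(\delta)\le K/k+K^{k+N}k!\,\delta.$$
For $k=\lfloor\Lambda/2\rfloor$, the last term is $\delta^{1/2+o(1)}$ by (2.7). ∎

Finally, the gap between parts 2 and 3 of Theorem 4.3 disappears for analytic sets.

**Example 6.3** (Every Hölder exponent). *Let $0<\theta<1$ and $\psi(t)=\sum_{j\ge1}t^j/(j!)^\theta$. If $\mathcal X=\{(t,\psi(t)):|t|\le1\}$ and $C=(1\ \ 0)$, then $\omega(\delta)=\delta^{\theta+o(1)}$.*

*Proof.* Let $D_\rho(\mu,\nu)\le\delta$ and $\sigma=\nu-\mu$. Combine the trivial bound on $F_\sigma^{(j)}$ with (3.3) for $N=\lceil2\Lambda\rceil$. For $0<\theta'<\theta$ and $|z|\le r$ this gives
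$$|F_\sigma^{(j)}(z)|\le\min\{K,\ j!\,\delta^{1+o(1)}\}\le K(j!)^{\theta'}\delta^{\theta'+o(1)},$$
uniformly in $j$. The components of the integral in (2.3) are $F_\sigma'(z)$ and $\sum_{j\ge1}(j!)^{-\theta}F_\sigma^{(j)}(z)$. Since $\sum_j(j!)^{\theta'-\theta}<\infty$, we obtain $\omega(\delta)\le\delta^{\theta'+o(1)}$.

For the lower bound, fix $\gamma>0$, let $k=\lceil(1+\gamma)\Lambda\rceil+1$, and put
$$\sigma=2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\boldsymbol\delta_{(j/k,\,\psi(j/k))}.$$
This measure has total variation one and annihilates the polynomials in $t$ of degree less than $k$. By the mean value theorem for finite differences, there is $\xi\in[0,1]$ with
$$\int x_2\,d\sigma=(2k)^{-k}\psi^{(k)}(\xi)\ge(2k)^{-k}(k!)^{1-\theta}\ge(2e)^{-k}(k!)^{-\theta}.$$
Corollary 3.4 and (2.7) give $\omega(\delta)\ge\delta^{(1+\gamma)\theta+o(1)}$. Let $\theta'\uparrow\theta$ and $\gamma\downarrow0$. ∎

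## References

[1] H. Attouch and R. Wets, *Quantitative stability of variational systems II. A framework for nonlinear conditioning*, SIAM J. Optim., 3 (1993), pp. 359–381.

[2] D. Batenkov, L. Demanet, and H. N. Mhaskar, *Stable soft extrapolation of entire functions*, Inverse Problems, 35 (2019).

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] D. Cox, J. Little, and D. O'Shea, *Ideals, Varieties, and Algorithms*, 4th ed., Springer, 2015.

[5] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.

[6] L. Hörmander, *Differentiability properties of solutions of systems of differential equations*, Ark. Mat., 3 (1958), pp. 527–535.

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983.

[8] M. King-Roskamp, R. Choksi, and T. Hoheisel, *Data-driven priors in the maximum entropy on the mean method for linear inverse problems*, arXiv:2412.17916 (2024).

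[9] M. King-Roskamp, G. Rioux, R. Choksi, and T. Hoheisel, *On the computational and statistical efficiency of the empirical maximum entropy on the mean method*, arXiv:2608.27705 (2026).

[10] G. Le Besnerais, J.-F. Bercher, and G. Demoment, *A new look at entropy for solving linear inverse problems*, IEEE Trans. Inform. Theory, 45 (1999), pp. 1565–1578.

[11] C. Lech, *A metric result about the zeros of a complex polynomial ideal*, Ark. Mat., 3 (1958), pp. 543–554.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999), pp. 221–253.

[13] Y. Ma, Y. Wu, and P. Yang, *On the best approximation by finite Gaussian mixtures*, arXiv:2404.08913 (2024).

[14] G. Rioux, R. Choksi, T. Hoheisel, P. Maréchal, and C. Scarvelis, *The maximum entropy on the mean method for image deblurring*, Inverse Problems, 37 (2021), 015011.

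[15] A. Sadullaev, *An estimate for polynomials on analytic sets*, Math. USSR-Izv., 20 (1983), pp. 493–502.

[16] J.-P. Serre, *Géométrie algébrique et géométrie analytique*, Ann. Inst. Fourier, 6 (1956), pp. 1–42.

[17] B. Sturmfels, *Gröbner Bases and Convex Polytopes*, American Mathematical Society, 1996.
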